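# Bounded Span Is Harder Than Bounded Diameter in Infinite-Horizon Average-Reward Linear Mixture MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to universal constants, the minimax regret of average-reward linear mixture Markov decision processes (MDPs) of dimension $d$ whose optimal bias function has span at most $H$. For $d\ge3$ and $T\ge d^3$ steps, it is $\min\{T,d\sqrt{HT\log T}\}$. The lower bound improves the $\Omega(d\sqrt{HT})$ bound of Chae et al. (2024), and it holds even if the optimal average reward and bias function are known. The matching upper bound comes from a posterior sampling algorithm and has no lower-order terms. We also prove that the logarithm disappears when the diameter is bounded. Hence replacing a diameter bound by a span bound strictly increases the minimax regret. For fixed $d$ and $H$, the change occurs when the diameter is about $\sqrt T$.

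## 1 Introduction

Linear mixture MDPs are a basic model for reinforcement learning (RL) with large state spaces. Their transition kernel is linear in an unknown $d$-dimensional parameter, so regret can be bounded independently of the numbers of states and actions.

In the average-reward setting, the learner must also be able to recover from mistakes. Wu et al. (2022) assume that the diameter is at most $D$ and obtain the rate $d\sqrt{DT}$ up to logarithmic factors. Chae et al. (2024) assume only that the optimal bias function has span at most $H$. Their algorithm, UCLK-C, has regret
$$\widetilde{\mathcal O}\big(d\sqrt{HT}+H\sqrt{dT}+d^{7/4}HT^{1/4}\big).$$

They also prove a lower bound of $\Omega(d\sqrt{HT})$, which suggests that the weaker assumption costs nothing. However, their hard instance has a diameter of the same order as its span, so it cannot distinguish the two assumptions. This leaves the following question.

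> *How far can the regret of UCLK-C be reduced, and is bounded span really as easy as bounded diameter?*

We answer both parts. Table 1 and the list below summarize the results.

**Table 1: Regret Bounds for Linear Mixture MDPs ($d\ge3$, large $T$)**

| Setting | Previous upper bound | Previous lower bound | This paper |
|---|---|---|---|
| Diameter at most $D$ | $\widetilde{\mathcal O}(d\sqrt{DT})$ | $\Omega(d\sqrt{DT})$ | $\Theta(d\sqrt{DT})$ (Theorem 3) |
| Span at most $H$ | $\widetilde{\mathcal O}(d\sqrt{HT}+H\sqrt{dT})$ | $\Omega(d\sqrt{HT})$ | $\Theta(d\sqrt{HT\log T})$ (Theorems 1, 2) |

- We construct communicating MDPs with span $H$ and $\mathcal O(\log T)$ states on which every algorithm has regret $\Omega(d\sqrt{HT\log T})$.
- We give an algorithm with regret $\mathcal O(d\sqrt{HT\log T})$. Thus the last two terms of the UCLK-C bound, its dependence on the parameter norm, and all its logarithms except one $\sqrt{\log T}$ can be removed.
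- If the diameter is also at most $D$, we obtain regret $\mathcal O(d\sqrt{HT})+D\cdot\mathrm{poly}(d,\log T)$, and we show that the linear dependence on $D$ is necessary.

Our upper bounds serve to locate the statistical limit. The algorithms enumerate a net of parameters and are not computationally efficient.

The hard instance combines three existing ideas: the two-state chain of Jaksch et al. (2010) and Wu et al. (2022), the geometrically growing features of Li et al. (2019), and a curved loss under which information can only be obtained by incurring regret (Rusmevichientong and Tsitsiklis, 2010; Shamir, 2013). The new point is to let the features grow without changing the optimal bias function.

## 2 Related Work

**Reinforcement Learning with Linear Function Approximation.** Zhou et al. (2021) obtained nearly minimax optimal regret for episodic linear mixture MDPs, and Goo and Hong (2026) proved a Bayesian bound for posterior sampling. Both leave logarithmic gaps. For linear bandits with changing action sets, Li et al. (2019) proved a lower bound of $\Omega(d\sqrt{T\log T})$, which Li et al. (2021) matched up to iterated logarithms. This is the closest precedent for Theorem 2. It does not transfer directly, because in an MDP of bounded span the optimal reward cannot drift with the context.

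Our algorithm follows the posterior sampling and decoupling approach of Zhang (2022) and Agarwal and Zhang (2022). It measures model error in Hellinger distance, as do Foster et al. (2021) and, for variance-dependent bounds, Wang et al. (2025).

**Infinite-Horizon Average-Reward Reinforcement Learning.** Regret bounds in terms of the diameter and the span go back to Jaksch et al. (2010) and Bartlett and Tewari (2009), respectively. With $S$ states and $A$ actions, the rate $\sqrt{HSAT}$ is attainable up to logarithmic factors (Zhang and Ji, 2019; Boone and Zhang, 2024; Zamir et al., 2026a). Zamir et al. (2026b) removed the logarithms from the leading term for episodic tabular MDPs. Theorem 2 shows that no such removal is possible in our setting. For the different objective of online best-policy identification, Tuynman et al. (2024) showed that a span bound alone is insufficient.

## 3 Preliminaries

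**Notations.** Throughout, $H\ge1$, $T\ge3$, and $\ell=\log T$. The letters $c,C$ denote positive universal constants that may change between occurrences. Numbered constants $C_0,C_1,\dots$ are fixed and sufficiently large. The squared Hellinger distance is
$$h^2(p,q)=1-\sum\sqrt{pq}=\tfrac12\sum(\sqrt p-\sqrt q)^2 .$$
Recall that $h$ is a metric and that $h^2\le\mathrm{TV}\le\sqrt2\,h$.

**Linear Mixture MDPs.** A *problem* consists of finite sets $\mathcal S,\mathcal A$ of arbitrary size, an initial state $s_1$, rewards $r(s,a)\in[0,1]$, and features $\phi(s,a,s')\in\mathbb R^d$, all known to the learner. Let $\mathcal B$ be the set of $\theta$ for which $\mathbb P_\theta(s'\mid s,a)=\langle\phi(s,a,s'),\theta\rangle$ is a transition kernel. With $\phi_F(s,a)=\sum_{s'}\phi(s,a,s')F(s')$, we have $[\mathbb P_\theta F](s,a)=\langle\phi_F(s,a),\theta\rangle$.

The true parameter is $\theta^*$. We write $\mathbb P=\mathbb P_{\theta^*}$ and $r_t=r(s_t,a_t)$, and $[\mathbb VF](s,a)$ is the variance of $F(s')$ under $\mathbb P(\cdot\mid s,a)$.

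Chae et al. (2024) further assume that
$$\|\theta^*\|_2\le B_\theta,\qquad \|\phi_F(s,a)\|_2\le1\quad\text{for all }F:\mathcal S\to[0,1].\tag{1}$$
Our upper bounds do not need (1), and our hard instances satisfy it with $B_\theta=2$.

**Infinite-Horizon Average-Reward MDP.** Let $\Theta_H$ be the set of $\theta\in\mathcal B$ for which the Bellman optimality equation
$$J_\theta+v_\theta(s)=\max_a\{r(s,a)+[\mathbb P_\theta v_\theta](s,a)\}$$
has a solution with $0\le v_\theta\le H$. Fix one solution and a deterministic greedy policy $\pi_\theta$ for each such $\theta$. Then $J_\theta\in[0,1]$ is the optimal average reward. Write $J^*,v^*$ for the solution at $\theta^*$, and let $\mathrm{Regret}(T)=\sum_{t\le T}(J^*-r_t)$.

Define $\mathrm{gap}_t=J^*+v^*(s_t)-r_t-[\mathbb Pv^*](s_t,a_t)\ge0$ and the martingale $M_\tau(v)=\sum_{t\le\tau}\big(v(s_{t+1})-[\mathbb Pv](s_t,a_t)\big)$. Then
$$\mathrm{Regret}(\tau)=\sum_{t\le\tau}\mathrm{gap}_t-M_\tau(v^*)+v^*(s_{\tau+1})-v^*(s_1).\tag{2}$$

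The diameter is the largest, over ordered pairs of states, of the minimal expected travel time between them. It is an upper bound on the span (Bartlett and Tewari, 2009). The minimax regret is
$$\mathfrak R(d,H,T)=\sup_{\text{problem}}\ \inf_{\text{algorithm}}\ \sup_{\theta^*\in\Theta_H}\mathbb E[\mathrm{Regret}(T)].$$
We write $\mathfrak R(d,H,D,T)$ when $\theta^*$ is also required to give diameter at most $D$. Algorithms may depend on $H$, $D$, and $T$.

**Finite Nets and Experiments.** The following lemma lets us assume in all upper bounds that $\theta^*$ lies in a known finite set $\mathcal N$.

**Lemma 3.1.** *Let $H\le T$ and $\Theta\subseteq\Theta_H$. There is $\mathcal N\subseteq\Theta$ with $|\mathcal N|\le T^{3d}$ such that, for every algorithm, the worst expected regret over $\Theta$ exceeds that over $\mathcal N$ by at most $2$.*

An *experiment* $\mathcal E$ consists of a starting state, a deterministic policy, and a bounded stopping time $\tau$. Let $Q_\theta$ be the law of its trajectory under $\theta$, and let $h_{\mathcal E}(\theta,\theta')=h(Q_\theta,Q_{\theta'})$.

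## 4 The Proposed Algorithm

Algorithm 1, posterior sampling with a descending target (PS-DT), proceeds in *trials*. Each trial tests whether a target average reward $J$ can be earned.

> **Algorithm 1: Posterior Sampling with a Descending Target (PS-DT)**
>
> **Input:** $H$, $T$, and the net $\mathcal N$. **Initialize:** $U\leftarrow1$, $\epsilon\leftarrow1$.
>
> **Repeat** the following trial.
>
> 1. Set $J=U-\epsilon$, $L=\lceil4H/\epsilon\rceil$, $K=2\lceil C_0d^2\ell/\epsilon\rceil$, and $n=KL/2$.
> 2. Set $\mu(\theta)=\mathbf 1\{J_\theta\ge J\}$ for $\theta\in\mathcal N$.
> 3. For blocks $k=1,2,\dots$:
>    - Draw $\theta_k$ with probability proportional to $\mu$.
>    - Follow $\pi_{\theta_k}$ for $L$ steps. Stop earlier if the sum of $J_{\theta_k}-r_t$ over the block reaches $8\sqrt{HL}$ in absolute value.
>    - Multiply each $\mu(\theta)$ by $\prod_t\mathbb P_\theta(s_{t+1}\mid s_t,a_t)^{1/2}$, with the product taken over the block.
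> 4. Interrupt step 3, even within a block, as soon as one of the following occurs.
>    - The sum of $J-r_t$ over the trial exceeds $n\epsilon$. The trial *fails*, and $U\leftarrow J$.
>    - The trial completes $n$ steps without failing. It *passes*, and $\epsilon\leftarrow\epsilon/2$.
>
> If all weights vanish, act arbitrarily until the trial ends.

**Posterior Sampling.** The usual analysis of confidence ellipsoids pays logarithms both in the radius and in the elliptical potential. Sampling avoids the second cost, leaving only $\log|\mathcal N|$.

**Early Stopping.** A change of policy can cost $H$, so blocks must be long. The stopping rule limits the loss from a badly wrong sample to the natural fluctuation $\sqrt{HL}$ of a block.

**Descending Target.** The target takes the place of optimism. A failed trial certifies that $J>J^*$, so $U$ remains an upper bound on $J^*$.

## 5 Regret Analysis of PS-DT

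**Theorem 1.** *For every problem and every $\theta^*\in\Theta_H$, PS-DT satisfies*
$$\mathbb E[\mathrm{Regret}(T)]\le Cd\sqrt{HT\log T}.$$

If $T\le d^2H\ell$, any policy meets this bound. We therefore assume $T\ge d^2H\ell$ and, by Lemma 3.1, $\theta^*\in\mathcal N$. The next three lemmas are proved in Appendix B. The first is a truncated decoupling inequality with no logarithmic loss.

**Lemma 5.1.** *Let $(X,e,\beta)\in\mathbb R^d\times\mathbb R^d\times[0,\infty)$ be finitely supported with $\mathbb E[\beta^2\mid e]\le1$, and let $X'$ be an independent copy of $X$. Then*
$$\mathbb E\min\{1,\beta|\langle X,e\rangle|\}\le4\sqrt{d\;\mathbb E\min\{1,\langle X',e\rangle^2\}}.$$

It allows us to charge the loss in a block to the information that the block reveals. Fix the starting state and sampling distribution $q$ of a block, and let $\mathcal E(\theta)$ be the experiment run when $\theta$ is drawn. Set
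$$\mathcal H=\mathbb E_{\theta,\theta'\sim q}\big[h^2_{\mathcal E(\theta')}(\theta,\theta^*)\big],$$
where $\theta$ and $\theta'$ are independent.

**Lemma 5.2.** *Let $\tau$ be the length of an uninterrupted block with sample $\theta\sim q$, and let $Y=\sum_{t\le\tau}(J_\theta-r_t)$. Then*
$$\mathbb E[Y]\le H+C\sqrt{dHL\,\mathcal H},\qquad \Pr(\tau<L)\le\tfrac14+C\sqrt{d\,\mathcal H}.$$

The sum of $\mathcal H$ over a trial is $\mathcal O(d\ell)$, which makes each trial a reliable test.

**Lemma 5.3.** *Given the history before a trial, the following hold with probability at least $1-4T^{-2}$.*

*(a) If $J\le J^*$, the trial passes.*

*(b) If the trial passes, then $J\le J^*+2\epsilon$.*

**Completing the Proof.** At most $T$ trials start by time $T$. With probability at least $1-4/T$, all of them satisfy (a) and (b). On this event, induction over trials gives
$$J^*\le U\le J^*+6\epsilon.\tag{3}$$
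Indeed, a failure sets $U=J>J^*$, and a pass implies $U\le J^*+3\epsilon$ before $\epsilon$ is halved.

By (3) and (a), at most six trials use any given $\epsilon$. Since $J^*-J\le\epsilon$, each has regret at most $2n\epsilon+1$, even if it is cut off at time $T$. Summing a geometric series,
$$\text{the trials with accuracy at least }\epsilon\text{ have total regret at most }Cd^2H\ell/\epsilon.\tag{4}$$
If an accuracy $\epsilon<1$ is reached, a trial with accuracy $2\epsilon$ has passed, so $T\ge d^2H\ell/\epsilon^2$. The same inequality holds for $\epsilon=1$ by assumption. Substituting it into (4) proves Theorem 1. ∎

## 6 Regret Lower Bound

Let $m=d-2$ and $\delta=1/(2H)$. Fix an integer $1\le k\le4T$ and a number $\eta>0$ with $9^k\eta\le1/4$. For $b\in\{-1,1\}^{m\times k}$, define $u(b)\in\mathbb R^m$ by
$$u_i(b)=\frac1{\sqrt m}\sum_{j=1}^k3^{-j}b_{ij},\qquad\text{so that }\|u(b)\|_2\le\tfrac12 .$$

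The states are pairs $(x,j)\in\{x_0,x_1\}\times\{1,\dots,k\}$, and $s_1=(x_0,1)$. The reward is $0$ at $x_0$ and $1$ at $x_1$. The action set is $\{-1,1\}^{m\times k}$, and the unknown is one element $b$ of this set. The two components of the state move independently.

- The *stage* $j$ advances cyclically with probability $k/(4T)$ and otherwise stays fixed.
- The chain moves from $x_0$ to $x_1$ with probability $\delta$.
- Under action $a$ in stage $j$, it moves from $x_1$ to $x_0$ with probability
$$p_b(j,a)=\delta+z_j\|u(b)-u(a)\|_2^2\in[\delta,\tfrac34],\qquad z_j=9^j\eta.$$

This is a linear mixture MDP of dimension $d$, because
$$p_b(j,a)=\big\langle\big(\delta+z_j\|u(a)\|_2^2,\ -2z_ju(a),\ z_j\big),\ \theta_b\big\rangle,\qquad\theta_b=\big(1,\ u(b),\ \|u(b)\|_2^2\big).$$
Constants are represented through the first coordinate, and all features are multiplied by the known stage transition probabilities. For $F:\mathcal S\to[0,1]$, the first coordinate of $\phi_F$ lies in $[0,1]$, and the others have squared norm at most $1/8$. Also, $\|\theta_b\|_2^2\le21/16$. Dividing $\phi$ by $3/2$ and multiplying $\theta_b$ by $3/2$ gives (1) with $B_\theta=2$.

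Substitution shows that the Bellman equation is solved, for every $b$, by
$$J^*=\tfrac12,\qquad v^*(x_0,j)=0,\qquad v^*(x_1,j)=H.$$
The gap of action $a$ is $Hz_j\|u(b)-u(a)\|_2^2$ at $(x_1,j)$ and zero at $(x_0,j)$. Thus the stage affects the cost of a mistake but not the optimal bias. The span stays equal to $H$, although a tour of the stages takes about $4T$ steps.

Each stage multiplies the cost of errors by nine, so it requires one more digit of every coordinate of $u(b)$. Earlier stages reveal little about these digits, and the learner pays for $k$ successive learning problems.

**Lemma 6.1.** *Suppose that $\eta\le\frac1{384}\min\{1/H,\ m\sqrt{k/(HT)}\}$ and that $b$ is uniformly random. Then every algorithm has $\mathbb E[\mathrm{Regret}(T)]\ge H\eta T/18$.*

Taking $k$ of order $\log(e+HT/d^2)$ gives the lower bound. The proofs are in Appendix C.

**Theorem 2.** *Let $d\ge3$. There is a family of communicating linear mixture MDPs with $\mathcal O(\log T)$ states, satisfying (1) with $B_\theta=2$ and sharing the same $J^*$ and the same $v^*$ of span at most $H$, such that every algorithm has*
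$$\mathbb E[\mathrm{Regret}(T)]\ge c\min\Big\{T,\ d\sqrt{HT\log(e+HT/d^2)}\Big\}$$
*on some member of the family. Consequently, for $T\ge d^3$,*
$$\mathfrak R(d,H,T)=\Theta\Big(\min\big\{T,\ d\sqrt{HT\log T}\big\}\Big).$$

## 7 Regret under Bounded Diameter

**Theorem 3.** *Let $d\ge3$, $D\ge4H$, and $T\ge\max\{d^3,d^2H\ell\}$. Then*
$$c\Big(d\sqrt{HT}+\min\{D,\ d\sqrt{HT\ell}\}\Big)\le\mathfrak R(d,H,D,T)\le C\Big(d\sqrt{HT}+\min\{d^{26}\ell^{20}D,\ d\sqrt{HT\ell}\}\Big).$$

We have not optimized the exponents. For fixed $d$, $H$, and $\gamma>0$, and large $T$, the rate is $d\sqrt{HT}$ when $D\le T^{1/2-\gamma}$ and $d\sqrt{HT\log T}$ when $D\ge T^{1/2+\gamma}$.

Now consider all MDPs of diameter at most $D\ge4$. Apply the upper bound with span $D$ and diameter $4D$, and the lower bound with span $D/4$ and diameter $D$. Their minimax regret is therefore $\Theta(d\sqrt{DT})$ once $T\ge d^{50}\ell^{40}D$.

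The upper bound in Theorem 3 uses the diameter to return to $s_1$ before each of a small number of long episodes. A policy then becomes a bandit arm with a fixed reward distribution. Its mean is not linear in $\theta^*$, but the next lemma shows that it is linear up to a second-order error.

**Lemma 7.1.** *Let $\theta,\theta_1,\dots,\theta_{d'}\in\mathcal B$ with $d'\le d$, $\theta=\sum_i\lambda_i\theta_i$, and $|\lambda_i|\le2$. If an experiment satisfies $h_{\mathcal E}^2(\theta_i,\theta^*)\le\alpha$ for all $i$, then*
$$h^2_{\mathcal E}(\theta,\theta^*)+\Big\|Q_\theta-\sum_i\lambda_iQ_{\theta_i}\Big\|_1\le Cd^3\alpha.$$

The bound does not depend on the length of the experiment. We first locate $\theta^*$ coarsely, at a scale where logarithmic losses are affordable. What remains is a nearly linear bandit with a fixed set of arms, which can be solved without logarithms. Appendix D gives the details.

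## 8 Conclusion

The guarantee of Chae et al. (2024) can be improved to $d\sqrt{HT\log T}$ and no further. The remaining logarithm is the cost of assuming bounded span in place of bounded diameter.

Three questions remain open. Our bounds can differ by a factor of order $\sqrt{\log d}$ when $T<d^3$. The lower bound does not cover $d=2$. Finally, we do not know whether an algorithm with the computational cost of UCLK-C can attain the exact rate.

## Appendix A: Auxiliary Lemmas

### A.1 Proof of Lemma 3.1: Reduction to a Finite Net

The seminorm $\|\theta\|_\phi=\max_{s,a}\sum_{s'}|\langle\phi(s,a,s'),\theta\rangle|$ equals one on $\mathcal B$. Let $\mathcal N$ be a maximal $T^{-2}$-separated subset of $\Theta$. A volume comparison gives $|\mathcal N|\le(1+2T^2)^d\le T^{3d}$.

Suppose that $\|\theta-\theta'\|_\phi\le T^{-2}$. The two $T$-step histories can be coupled to agree with probability at least $1-1/T$, so the expected total rewards differ by at most one. Moreover, $r+\mathbb P_{\theta'}v_\theta\le J_\theta+v_\theta+H/T^2$. Summing along a trajectory gives $J_{\theta'}\le J_\theta+H/T^2$. By symmetry, $T|J_\theta-J_{\theta'}|\le1$. ∎

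### A.2 Total Variance

**Lemma A.1.** *For $v:\mathcal S\to[0,H]$ and a bounded stopping time $\tau$,*
$$\mathbb E[M_\tau(v)^2]=\mathbb E\sum_{t\le\tau}[\mathbb Vv](s_t,a_t)\le H^2+2H\,\mathbb E\sum_{t\le\tau}\big([\mathbb Pv](s_t,a_t)-v(s_t)\big)_+ .$$

*Proof.* The equality is orthogonality of martingale increments. With $f=H-v$, write
$$\mathbb Vv=\big(\mathbb Pf^2-f(s_t)^2\big)+\big(f(s_t)^2-(\mathbb Pf)^2\big).$$
The first terms telescope in expectation to at most $H^2$. The second is at most $2H(f(s_t)-\mathbb Pf)_+=2H(\mathbb Pv-v(s_t))_+$. ∎

### A.3 Likelihood Ratios

Fix an experiment and $\theta\in\mathcal B$. Along a trajectory generated by $\theta^*$, define
$$\chi_t=\frac{\mathbb P_\theta(s_{t+1}\mid s_t,a_t)}{\mathbb P(s_{t+1}\mid s_t,a_t)}-1,\qquad\Lambda=\prod_{t\le\tau}(1+\chi_t),\qquad h_t=h\big(\mathbb P_\theta(\cdot\mid s_t,a_t),\mathbb P(\cdot\mid s_t,a_t)\big).$$
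The next estimate is of a type familiar from the theory of Hellinger processes (Jacod and Shiryaev, 2003).

**Lemma A.2.** *If $h^2_{\mathcal E}(\theta,\theta^*)\le\alpha$, then*
$$\mathbb E\min\Big\{1,\sum_{t\le\tau}h_t^2\Big\}\le10\alpha,\qquad\mathbb E\min\Big\{1,\ (\log\Lambda)^2+\sum_{t\le\tau}\chi_t^2\Big\}\le140\alpha.$$

*Proof.* Let $Z_t=\prod_{i\le t}\sqrt{1+\chi_i}$. Its conditional mean given the past is $Z_{t-1}(1-h_t^2)$, and $Z_t^2$ is also a supermartingale. Let $\bar\tau$ be the minimum of $\tau$ and the first time that $Z_t\notin[1/2,2]$. Then $1-\mathbb EZ_{\bar\tau}\le1-\mathbb EZ_\tau\le\alpha$. Hence
$$\tfrac12\mathbb E\sum_{t\le\bar\tau}h_t^2\le\mathbb E\sum_{t\le\bar\tau}Z_{t-1}h_t^2\le\alpha,\qquad\mathbb E(Z_{\bar\tau}-1)^2\le2-2\mathbb EZ_{\bar\tau}\le2\alpha.$$
In particular, $Z$ leaves the interval with probability at most $8\alpha$. This gives the first claim.

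If $Z$ stays in the interval, then $(\log\Lambda)^2\le16(Z_{\bar\tau}-1)^2$ and $\chi_t^2\le25(\sqrt{1+\chi_t}-1)^2$. The conditional mean of $(\sqrt{1+\chi_t}-1)^2$ is at most $2h_t^2$. The second expectation is therefore at most $(8+32+100)\alpha$. ∎

## Appendix B: Regret Analysis and Proofs

### B.1 Proof of Lemma 5.1: Truncated Decoupling

We use a leave-one-out argument as in Forster and Warmuth (2002). Let $\kappa=\mathbb E\min\{1,\langle X',e\rangle^2\}$. Take $n\ge0$ independent copies $X_1,\dots,X_n$ of $X$, and set
$$\Sigma=XX^\top+\sum_iX_iX_i^\top,\qquad\gamma=X^\top\Sigma^+X,\qquad Z=\sum_i\langle X_i,e\rangle^2,$$
where $\Sigma^+$ is the pseudoinverse. The $n+1$ leverage scores sum to the rank of $\Sigma$, so exchangeability gives $\mathbb E\gamma\le d/(n+1)$.

By Cauchy–Schwarz, $\langle X,e\rangle^2\le\gamma(\langle X,e\rangle^2+Z)$. If $\gamma\le1/2$, it follows that
$$\beta|\langle X,e\rangle|\le\sqrt{2\gamma\beta^2Z}\le2\gamma+\beta^2Z/4.$$
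Treating the cases $\gamma>1/2$ and $Z>1$ separately, we obtain in all cases
$$\min\{1,\beta|\langle X,e\rangle|\}\le2\gamma+(1+\beta^2/4)\min\{1,Z\}.$$
Given $e$, the variables $\beta$ and $Z$ are independent. The expectation is thus at most $2d/(n+1)+\frac54n\kappa$. Take $n=\lfloor\sqrt{d/\kappa}\rfloor$, or let $n\to\infty$ if $\kappa=0$. ∎

### B.2 Proof of Lemma 5.2: A Single Block

Let $w=\sqrt{HL}\ge H$. Define
$$\Delta_t=[(\mathbb P_\theta-\mathbb P)v_\theta](s_t,a_t),\qquad A_t=\sum_{i\le t}|\Delta_i|,\qquad Y_t=\sum_{i\le t}(J_\theta-r_i).$$
Since $\pi_\theta$ is greedy,
$$Y_t=\sum_{i\le t}\Delta_i-M_t(v_\theta)+v_\theta(s_{t+1})-v_\theta(s_1).\tag{5}$$

Let $\bar\tau$ be the minimum of $\tau$ and the first time that $A_t\ge w$. Then $A_{\bar\tau}\le2w$. Let $V=\sum_{t\le\bar\tau}[\mathbb Vv_\theta](s_t,a_t)$. We have $\mathbb Pv_\theta-v_\theta(s_t)=J_\theta-r_t-\Delta_t\le1+|\Delta_t|$, so Lemma A.1 gives
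$$\mathbb E[V\mid\theta]\le H^2+2H(L+2w)\le7w^2.$$

We apply Lemma 5.1 with
$$X=\frac{\sum_{t\le\bar\tau}\mathrm{sign}(\Delta_t)\,\phi_{v_\theta}(s_t,a_t)}{\sqrt{V+H^2}},\qquad e=\theta-\theta^*,\qquad\beta=\frac{\sqrt{V+H^2}}{3w}.$$
Here $\mathbb E[\beta^2\mid e]\le1$ and $\beta\langle X,e\rangle=A_{\bar\tau}/(3w)\le1$.

To bound the decoupled term, let $p,p'$ be distributions and let $v$ take values in $[0,H]$. Write $p'-p=2\sqrt p(\sqrt{p'}-\sqrt p)+(\sqrt{p'}-\sqrt p)^2$ and center $v$ under $p$. Cauchy–Schwarz gives
$$|(p'-p)v|\le2\sqrt{2h^2(p,p')\mathrm{Var}_p(v)}+2Hh^2(p,p').$$
Let $X'$ and $V'$ come from an independent sample $\theta'$ and its trajectory. Let $S$ be the sum of $h_t^2$, for the parameter $\theta$, along that trajectory. If $S\le1$, then
$$|\langle X',e\rangle|\le\frac{2\sqrt{2SV'}+2HS}{\sqrt{V'+H^2}}\le\sqrt{12S}.$$
Thus $\min\{1,\langle X',e\rangle^2\}\le12\min\{1,S\}$, whose expectation is at most $120\mathcal H$ by Lemma A.2. Lemma 5.1 now yields
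$$\mathbb EA_{\bar\tau}\le Cw\sqrt{d\,\mathcal H}.\tag{6}$$

Throughout the block, $|Y_t|\le9w$. Also, $\bar\tau<\tau$ implies $A_{\bar\tau}\ge w$. Hence $Y_\tau\le Y_{\bar\tau}+18A_{\bar\tau}$, and (5) gives $\mathbb EY_\tau\le H+19\,\mathbb EA_{\bar\tau}$.

Finally, suppose that $\tau<L$ and $A_{\bar\tau}<w$. Then $\bar\tau=\tau$, and (5) forces $|M_{\bar\tau}(v_\theta)|\ge6w$. Therefore $\Pr(\tau<L)\le7/36+\mathbb EA_{\bar\tau}/w$. Both claims follow from (6). ∎

### B.3 Proof of Lemma 5.3: Correctness of a Trial

**Part (a).** Suppose that $J\le J^*$, and run $K$ blocks without interruption. Let $\mathcal H_k$ and $Y^{(k)}$ be the quantities of Lemma 5.2 for block $k$. Let $\Phi_k=\sum_\theta\mu(\theta)/\mu(\theta^*)$, evaluated before that block. Then $\Phi_k\ge1$, $\Phi_1\le T^{3d}$, and
$$\mathbb E[\Phi_{k+1}\mid\text{past}]=\Phi_k(1-\mathcal H_k).$$
Hence $\mathbb E\exp(\sum_{k\le K}\mathcal H_k)\le T^{3d}$. With probability at least $1-T^{-2}$, we have $\sum_k\mathcal H_k\le5d\ell$, and so $\sum_k\sqrt{d\mathcal H_k}\le d\sqrt{5K\ell}$.

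Combine Lemma 5.2 with the maximal Azuma–Hoeffding inequality, using $|Y^{(k)}|\le9\sqrt{HL}$. Outside a further event of probability $2T^{-2}$,
$$\#\{\text{blocks shorter than }L\}\le\frac K4+Cd\sqrt{K\ell},\qquad\max_{k'\le K}\sum_{k\le k'}Y^{(k)}\le KH+Cd\sqrt{HLK\ell}.$$

Our parameters satisfy $d\sqrt{K\ell}\le K\sqrt{\epsilon/C_0}$ and $H\le L\epsilon/4$. For large $C_0$, at least $K/2$ blocks therefore have full length, so the blocks cover at least $n$ steps. A partial block contributes at most $9\sqrt{HL}$, and $J\le J_{\theta_k}$ for every $k$. Thus the running sum of $J-r_t$ never exceeds
$$KL\epsilon/4+CKL\epsilon/\sqrt{C_0}\le n\epsilon,$$
and the trial passes.

**Part (b).** Let $\lambda=\epsilon/(2H)$, $f=1+\lambda v^*$, and $y=\lambda(r(s,a)-J^*)$. The Bellman equation gives $[\mathbb Pf](s,a)\le f(s)-y\le f(s)e^{-y/f(s)}$. Since $|y|\le\lambda$ and $0\le1-1/f\le\lambda H$,
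$$e^y[\mathbb Pf](s,a)\le f(s)e^{\lambda^2H}.$$
Iterating over $n$ steps of any algorithm and applying Markov's inequality,
$$\Pr\Big(\sum_{t\le n}(r_t-J^*)>n\epsilon\Big)\le\tfrac32e^{-n\epsilon^2/(4H)}\le T^{-2}.$$
Outside this event, a pass implies $n(J-\epsilon)\le\sum_tr_t\le n(J^*+\epsilon)$. ∎

## Appendix C: Proofs for the Regret Lower Bound

### C.1 Proof of Lemma 6.1: One Digit per Stage

**Fixing the stages.** Let $n_1,n_2,\dots$ be the lengths of the runs between stage advances during the first $T$ steps. The expected number of advances is at most $k/4$, and
$$\mathbb E\sum_jn_j^2=\sum_{t,t'\le T}\Big(1-\frac k{4T}\Big)^{|t-t'|}\le\frac{8T^2}k.$$
With probability at least $1/2$, there are fewer than $k$ advances and $\sum_jn_j^2\le32T^2/k$.

The stage sequence is independent of $b$ and is unaffected by the actions, and $v^*$ does not depend on the stage. Hence $M_t(v^*)$ remains a martingale given this sequence. As $v^*(s_1)=0$, identity (2) shows that the conditional expected regret is at least the conditional expected sum of gaps. In particular, it is nonnegative.

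It therefore suffices to fix a stage sequence with the two properties above and prove that the conditional expected regret $R$, averaged over $b$, is at least $H\eta T/9$. We may assume $R\le H\eta T$. Let $G_j$ be the expected sum of gaps in stage $j$, so that $\sum_jG_j\le R$.

**Information about digit $j$.** Let $b^{ij}$ be $b$ with entry $(i,j)$ flipped, and let $P_b^j$ be the law of the history through stage $j$. Define
$$\kappa_j=\frac1m\sum_{i=1}^m\mathbb E_b\,\mathrm{KL}\big(P_b^j\,\|\,P_{b^{ij}}^j\big),$$
where $\mathbb E_b$ averages over $b$. Only transitions out of $x_1$ contribute to this divergence.

Consider such a transition in stage $l\le j$ under action $a$, with probabilities $p=p_b(l,a)$ and $p'=p_{b^{ij}}(l,a)$. Its divergence is at most
$$\frac{(p-p')^2}{p'(1-p')}\le8H(p-p')^2.$$
The flip changes $u_i$ by $\pm\rho$, where $\rho^2=4\cdot9^{-j}/m$. Therefore
$$(p-p')^2\le z_l^2\big(8\rho^2(u_i(b)-u_i(a))^2+2\rho^4\big).$$
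Since $z_l\rho^2=4\eta\,9^{l-j}/m$, the divergence averaged over $i$ is at most
$$\frac{256\,\eta\,9^{l-j}}{m^2}\Big(Hz_l\|u(b)-u(a)\|_2^2+H\eta\Big).$$
The first term in parentheses is the gap of the action. The chain rule gives
$$\kappa_j\le\frac{256\eta}{m^2}\sum_{l\le j}9^{l-j}(G_l+H\eta n_l),\qquad\text{and hence}\qquad\sum_j\kappa_j\le\frac{576H\eta^2T}{m^2}.$$
By Cauchy–Schwarz and the assumption on $\eta$,
$$\sum_jn_j\sqrt{\kappa_j/2}\le\sqrt{\frac{32T^2}k\cdot\frac{288H\eta^2T}{m^2}}=\frac{96T\eta}m\sqrt{\frac{HT}k}\le\frac T4.\tag{7}$$

**Cost of a wrong digit.** We now use Assouad's pairing argument. If $a_{ij}\ne b_{ij}$, considering the first digit at which row $i$ of $a$ and $b$ differ shows that $|u_i(a)-u_i(b)|\ge3^{-j}/\sqrt m$. Let $E_t$ be the event that the chain is at $x_1$ at time $t$. For $t$ in stage $j$, it follows that
$$\mathrm{gap}_t\ge\frac{H\eta}m\sum_i\mathbf 1\{E_t,\ (a_t)_{ij}\ne b_{ij}\}.$$
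The error events for $b$ and $b^{ij}$ partition $E_t$. Their probabilities under $P^j_b$ and $P^j_{b^{ij}}$, respectively, thus sum to at least $P^j_b(E_t)-\mathrm{TV}(P_b^j,P_{b^{ij}}^j)$. Average over $b$ and $i$, and apply Pinsker's and Jensen's inequalities:
$$\mathbb E[\mathrm{gap}_t]\ge\frac{H\eta}2\Big(\Pr(E_t)-\sqrt{\kappa_j/2}\Big).$$
Finally, $\sum_t\Pr(E_t)$ is the expected total reward, which equals $T/2-R$. Using (7) and $R\le T/384$,
$$R\ge\frac{H\eta}2\Big(\frac T4-R\Big)\ge\frac{H\eta T}9.\qquad∎$$

### C.2 Completing the Proof of Theorem 2

We may assume $H\le T$, since for larger $H$ the instance with span $T$ already gives regret $cT$. Set
$$X=\frac{HT}{m^2},\qquad k=1+\lfloor\log_{162}(1+X)\rfloor,\qquad\eta=\frac1{384}\min\Big\{\frac1H,\sqrt{\frac kX}\Big\}.$$
Then $k\le4T$, $k=\mathcal O(\log T)$, and $k\ge c\log(e+X)$. Moreover, $k\,81^k\le81\cdot162^{k-1}\le81(1+X)$. Thus
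$$(9^k\eta)^2\le\frac{81(1+X)\min\{1,1/X\}}{384^2}\le\frac1{16},$$
so the construction is valid. Lemma 6.1 gives regret at least $c\min\{T,m\sqrt{kHT}\}$, and $m\ge d/3$.

If $T\ge d^3$, then $HT/d^2\ge T^{1/3}$, and Theorem 1 provides the matching upper bound. ∎

## Appendix D: Proofs for Bounded Diameter

### D.1 Proof of Lemma 7.1: Approximate Linearity

All kernels have total mass one, so $\sum_i\lambda_i=1$. In the notation of Section A.3, this gives $\chi_t(\theta)=\sum_i\lambda_i\chi_t(\theta_i)$. Define
$$B=\sum_i\Big((\log\Lambda(\theta_i))^2+\sum_t\chi_t(\theta_i)^2\Big).$$
Let $\mathcal G$ be the set of trajectories that have positive probability under $\theta^*$ and satisfy $B\le1/(16d)$. Lemma A.2 gives $\mathbb E\min\{1,B\}\le140d\alpha$, so $Q_{\theta^*}(\mathcal G^c)\le Cd^2\alpha$.

On $\mathcal G$, we have $\sum_t\chi_t(\theta)^2\le4dB\le1/4$. Since $|\log(1+x)-x|\le x^2$ for $|x|\le1/2$,
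$$\Big|\log\Lambda(\theta)-\sum_i\lambda_i\log\Lambda(\theta_i)\Big|\le6dB.$$
It follows that $|\log\Lambda(\theta)|\le2\sqrt{dB}+6dB\le4\sqrt{dB}\le1$. Using $|e^x-1-x|\le x^2$ for $|x|\le1$, we get
$$\Big|\Lambda(\theta)-\sum_i\lambda_i\Lambda(\theta_i)\Big|\le24dB,\qquad\big(\sqrt{\Lambda(\theta)}-1\big)^2\le16dB.$$
Thus $\mathcal G$ contributes at most $Cd^2\alpha$ to both quantities in the lemma.

For the complement, the inequality $p\le2q+2(\sqrt p-\sqrt q)^2$ gives
$$Q_{\theta_i}(\mathcal G^c)\le2Q_{\theta^*}(\mathcal G^c)+4\alpha\le Cd^2\alpha.$$
Both $Q_\theta$ and $\sum_i\lambda_iQ_{\theta_i}$ have total mass one. The estimate on $\mathcal G$ therefore implies
$$Q_\theta(\mathcal G^c)\le\sum_i|\lambda_i|Q_{\theta_i}(\mathcal G^c)+Cd^2\alpha\le Cd^3\alpha.$$
Hence $\mathcal G^c$ contributes at most $Cd^3\alpha$. ∎

### D.2 A Nearly Linear Bandit

The next lemma combines the elimination method of Lattimore et al. (2020) with confidence levels that decrease over time, an idea of Audibert and Bubeck (2009).

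**Lemma D.1.** *Consider finitely many arms $\pi$ with known features $z_\pi\in\mathbb R^d$. Pulls give independent rewards with mean $y_\pi$ and variance at most $\sigma^2$. Suppose that all suboptimality gaps are at most $\sigma$, and that $|y_\pi-\langle z_\pi,\lambda\rangle|\le\zeta$ for some $\lambda$ and all $\pi$. Given $\sigma$, $\zeta$, and $n$, some algorithm has expected regret at most $C(d\sigma\sqrt n+\sqrt d\,\zeta n)$ over at most $n$ pulls.*

*Proof.* Let $\epsilon_j=2^j(d\sigma/\sqrt n+4\sqrt d\,\zeta)$. The claim is trivial if $\epsilon_0\ge\sigma$. Otherwise, let $j_0$ be the least index with $\epsilon_{j_0}\ge\sigma$, and run phases $j=j_0,j_0-1,\dots,0$.

In each phase, work in the span of the active features. The Kiefer–Wolfowitz theorem (Lattimore and Szepesvári, 2020, Theorem 21.1) provides a distribution $\nu$ on at most $d(d+1)/2$ active arms such that $G=\sum_\pi\nu(\pi)z_\pi z_\pi^\top$ satisfies $z_\pi^\top G^{-1}z_\pi\le d$ for every active arm.

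Let $m_j=16d^2\sigma^2/\epsilon_j^2\ge4d^2$. Pull each arm $\lceil m_j\nu(\pi)\rceil$ times, which takes at most $2m_j$ pulls. From the sample means $\bar Y_\pi$, form $\hat\lambda=G^{-1}\sum_\pi\nu(\pi)z_\pi\bar Y_\pi$.

In the $G$-norm, the bias of $\hat\lambda$ is at most $\zeta$, because least squares is a projection in $L^2(\nu)$. Its noise has second moment at most $d\sigma^2/m_j$. So with probability at least $3/4$, all active arms satisfy
$$|\langle z_\pi,\hat\lambda\rangle-y_\pi|\le2\sqrt d\,\zeta+2d\sigma/\sqrt{m_j}\le\epsilon_j.$$
Repeat this $16j+1$ times and take the median prediction for each arm. By Hoeffding's inequality, all medians are $\epsilon_j$-accurate except with probability $4^{-j}$. Eliminate the arms whose median is more than $2\epsilon_j$ below the largest. After phase $0$, play any surviving arm.

If the phases before $j$ were accurate, a best arm has survived, and every arm played from phase $j$ onward has gap at most $8\epsilon_j$. Splitting according to the first inaccurate phase, the expected regret is at most
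$$\sum_{j\ge0}8\epsilon_j\big(2m_j(16j+1)+4^{-j}n\big)+8\epsilon_0n\le C\big(d^2\sigma^2/\epsilon_0+\epsilon_0n\big).\qquad∎$$

### D.3 Reduction to Episodes

Let $K=\lceil C_1d^{24}\ell^{18}\rceil$. We prove the regret bound $C(d\sqrt{HT}+d^{26}\ell^{20}D)$, which together with Theorem 1 gives the upper bound of Theorem 3.

This bound is trivial if $T<K\ell^2D$, so assume otherwise. Apply Lemma 3.1 to the parameters in $\Theta_H$ with diameter at most $D$, and assume $\theta^*\in\mathcal N$. Set
$$L=\lceil T/K\rceil,\qquad w=\sqrt{HL},\qquad W=128\ell w.$$
Then $H\le w/\ell$ and $w\sqrt K\le\sqrt{2HT}$.

**Estimating the average reward.** Run PS-DT until its accuracy first satisfies $\epsilon\le d\ell\sqrt{H/T}$, or until time $T$. Set $\hat J=U-6\epsilon$. By (3) and (4), with probability at least $1-4/T$ this costs at most $Cd\sqrt{HT}$ and, if time remains, gives
$$0\le y_0:=L(J^*-\hat J)\le9d\ell w/\sqrt K\le w.$$
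The exceptional event adds at most $4$ to the expected regret. We condition on a history outside it.

**Returning to $s_1$.** Make $s_1$ absorbing with reward one, and give reward zero elsewhere. This is again a linear mixture MDP, with features $\mathbf 1\{s'=s_1\}\sum_{s''}\phi(s_1,a,s'')$ at $s_1$. Its optimal average reward is one. Its bias is $D$ minus the minimal expected hitting time of $s_1$, and hence lies in $[0,D]$.

By Theorem 1, PS-DT has expected regret at most $n/2$ on this MDP over $n=\lceil C_2d^2D\ell\rceil$ steps. It therefore reaches $s_1$ with probability at least $1/2$. Repeating it returns the learner to $s_1$ in expected time at most $Cd^2D\ell$.

**Episodes.** An episode starts at $s_1$ and follows a deterministic stationary policy $\pi$. It ends after $L$ steps, or earlier if $|\sum_t(r_t-\hat J)|\ge W$. Let $\tau$ be its length and $Y=\sum_{t\le\tau}(r_t-\hat J)$ its score, so that $|Y|\le2W$. Let $y_\pi(\theta)$ be the mean score under $\theta$, and define
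$$g(\pi)=y_0+H-y_\pi(\theta^*),\qquad g^*=\min_\pi g(\pi).$$

**Lemma D.2.** *An episode has expected regret at most $g(\pi)$. Moreover,*
$$\mathrm{Var}(Y)\le6Wg(\pi)+16w^2,\qquad\Pr(\tau<L)\le\frac18+\frac{4g(\pi)}W,\qquad0\le g^*\le2H+\frac{dw}{\sqrt K}.$$

*Proof.* The regret of the episode is $\tau(J^*-\hat J)-Y\le y_0-Y$, which proves the first claim. By (2), $y_0-Y=G+\xi$, where
$$G=(L-\tau)(J^*-\hat J)+\sum_{t\le\tau}\mathrm{gap}_t\ge0,\qquad\xi=v^*(s_{\tau+1})-v^*(s_1)-M_\tau(v^*).$$
We have $|\mathbb E\xi|\le H$, so $0\le\mathbb EG\le g(\pi)$. Since $\mathbb Pv^*-v^*\le1$ for every action, Lemma A.1 gives $\mathbb E\xi^2\le8w^2$.

The variance bound follows from $|y_0-Y|\le\min\{G,3W\}+|\xi|$. If $\tau<L$, then $G+|\xi|\ge W/2$. Markov's inequality gives
$$\Pr(G\ge W/4)\le\frac{4g(\pi)}W,\qquad\Pr(|\xi|\ge W/4)\le\frac1{128\ell^2},$$
which proves the bound on $\Pr(\tau<L)$.

For $\pi=\pi_{\theta^*}$, we have $G\le y_0\mathbf 1\{\tau<L\}<W/4$. Hence $g^*\le2H+y_0/(128\ell^2)$. ∎

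### D.4 Choosing the Policies

**Lemma D.3.** *The policies of $2K$ episodes can be chosen adaptively so that*
$$\mathbb E\sum_{k\le2K}\big(g(\pi_k)-g^*\big)\le Cdw\sqrt K,$$
*where $C$ does not depend on $C_1$.*

*Proof.* Write $h_\pi$ for the Hellinger distance in the episode that uses $\pi$. For $\mathcal C\subseteq\mathcal N$, let $\Pi(\mathcal C)$ contain the policies that maximize $y_\pi(\theta)$ for some $\theta\in\mathcal C$. Define
$$\rho=\rho(\mathcal C)=\max_{\pi\in\Pi(\mathcal C)}\ \max_{\theta,\theta'\in\mathcal C}h_\pi(\theta,\theta').$$
The mean score of a policy in $\Pi(\mathcal C)$ varies by at most $4\sqrt2W\rho$ over $\mathcal C$. So if $\theta^*\in\mathcal C$,
$$g(\pi)-g^*\le12W\rho\qquad\text{for all }\pi\in\Pi(\mathcal C).\tag{8}$$
The procedure below stops as soon as $2K$ episodes have been played.

**Coarse localization.** Start with $\mathcal C=\mathcal N$, and let $\Gamma=C_3d^4\ell$. While $\rho>K^{-1/3}$, run the following round. Play a policy $\pi$ attaining $\rho$ for $m=\lceil\Gamma/\rho^2\rceil$ episodes. Then replace $\mathcal C$ by the subset $\mathcal C'$ whose likelihood on these episodes is at least $T^{-5d}$ times the largest likelihood in $\mathcal C$.

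Let $\Lambda_\theta$ be the likelihood ratio of the round against $\theta^*$. Both $\Lambda_\theta$ and $\sqrt{\Lambda_\theta}\exp(mh_\pi^2(\theta,\theta^*))$ have mean at most one. With probability at least $1-2T^{-2}$, both are at most $T^{5d}$ for all $\theta\in\mathcal N$. In that case $\theta^*$ is retained, and
$$h^2_\pi(\theta,\theta^*)\le\alpha:=8d\ell\rho^2/\Gamma\qquad\text{for all }\theta\in\mathcal C'.\tag{9}$$
There are at most $2K$ rounds. Failures thus contribute at most $(4K/T^2)(8KW)\le32W\le Cw\sqrt K$ in expectation. Assume from now on that none occurs.

**Number of rounds.** We use a determinant argument of the kind used for barycentric spanners (Awerbuch and Kleinberg, 2008). We may assume that $\mathcal N$ spans $\mathbb R^d$, since otherwise we can work in its span. For a finite set, let $\mathrm{vol}$ be the largest absolute determinant of $d$ of its elements. For the analysis only, define
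$$\iota=\frac1{\Gamma KL},\qquad\mathcal N^\circ=(1-\iota)\theta^*+\iota\mathcal N\subseteq\mathcal B,\qquad\Psi(\mathcal C)=\mathrm{vol}(\mathcal C\cup\mathcal N^\circ).$$
By coupling, every point of $\mathcal N^\circ$ also satisfies the inequality in (9), because $L\iota\le\alpha$.

The absolute determinant is convex in each argument, so $\Psi(\mathcal C)\le\mathrm{vol}(\mathcal N)$. For a lower bound, fix any $(s,a)$ and let $\psi=\sum_{s'}\phi(s,a,s')$, so that $\langle\psi,\theta\rangle=1$ on $\mathcal B$. The matrix $\iota I+(1-\iota)\theta^*\psi^\top$ maps $\mathcal N$ onto $\mathcal N^\circ$ and has determinant $\iota^{d-1}$. Hence $\Psi(\mathcal C)\ge\iota^{d-1}\mathrm{vol}(\mathcal N)$.

We claim that each completed round halves $\Psi$. Suppose not, and take $\theta_1,\dots,\theta_d$ attaining $\Psi(\mathcal C')$. By Cramer's rule, every $\theta\in\mathcal C$ is a combination of them with coefficients in $[-2,2]$. Lemma 7.1 and (9) then give $h_\pi^2(\theta,\theta^*)\le Cd^3\alpha<\rho^2/4$ for large $C_3$. By the triangle inequality, this contradicts the choice of $\pi$.

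There are therefore at most $1+d\log_2(1/\iota)\le Cd\ell$ rounds. By (8), each costs at most $12mW\rho\le24\Gamma WK^{1/3}$. Since $K^{1/6}\ge d^4\ell^3$, the total cost is at most
$$Cd^5\ell^3wK^{1/3}\le Cdw\sqrt K.$$

**The remaining episodes.** Now $\rho\le K^{-1/3}$. Choose from $\mathcal C$ a basis $\theta_1,\dots,\theta_{d'}$ of its span with maximal volume. By Cramer's rule, $\theta^*=\sum_i\lambda_i\theta_i$ with $|\lambda_i|\le1$. Give each $\pi\in\Pi(\mathcal C)$ the known feature vector $z_\pi=(y_\pi(\theta_i))_{i\le d'}$. Lemma 7.1 with $\theta=\theta^*$ shows that
$$|y_\pi(\theta^*)-\langle z_\pi,\lambda\rangle|\le\zeta:=Cd^3WK^{-2/3}.$$
By (8) and Lemma D.2, all gaps are at most $12WK^{-1/3}\le Cw$, and all variances are at most
$$6W\big(2H+dw/\sqrt K+12WK^{-1/3}\big)+16w^2\le Cw^2.$$
Lemma D.1 with $\sigma=Cw$ and $n=2K$ bounds the remaining cost by $C(dw\sqrt K+d^{7/2}\ell wK^{1/3})\le Cdw\sqrt K$. ∎

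### D.5 Completing the Proof of Theorem 3

**Upper bound.** Call one run of Lemma D.3, including the return to $s_1$ before each episode, a *batch*. Run fresh batches until time $T$ is reached. The expected regret of a batch is at most
$$2K(Cd^2D\ell+g^*)+Cdw\sqrt K\le C\big(d^{26}\ell^{20}D+d\sqrt{HT}\big).$$

Since $g^*\le3w$, Lemmas D.2 and D.3 bound the expected number of episodes in a batch that end early by
$$\frac K4+\frac{4(6Kw+Cdw\sqrt K)}W\le\frac K2,$$
provided that $C_1$ is large. With probability at least $1/2$, a batch therefore contains $K$ full episodes and lasts at least $T$ steps. The expected number of batches is thus at most two.

By (2), letting the last batch continue beyond time $T$ lowers the expected regret by at most $H$. Adding the cost of estimating $\hat J$ proves the upper bound.

**Lower bound.** The instance of Section 6 with $k=1$ has diameter at most $2H\le D$. Lemma 6.1 with $\eta=m/(384\sqrt{HT})$ gives regret at least $cd\sqrt{HT}$.

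For the second term, take the instance of Theorem 2, on which the minimax regret is at least $cX$ with $X=d\sqrt{HT\ell}$. For each state $s'$, add a *jump* action with reward zero. It succeeds with probability $1/D$ and then moves to $s'$. Otherwise it leaves the state unchanged.

The enlarged MDP is still a linear mixture MDP satisfying (1), and its diameter is at most $D$. A jump has gap at least $1/2-H/D\ge1/4$, so $J^*$ and $v^*$ are unchanged.

Suppose that an algorithm has expected regret at most $R$ on every enlarged instance. By (2), it attempts at most $4R$ jumps in expectation. Hence some jump succeeds with probability $p\le4R/D$. Again by (2), its expected regret up to the first success, or up to $T$ if there is none, is at most $R+pH$.

Simulate this algorithm on the original MDP, tossing the jump coins internally. At the first success, switch to PS-DT for the rest of the simulated horizon. Make up the skipped jump steps at the end with arbitrary actions. Each such step has regret at most $1/2$, which is the regret of the jump it replaces.

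By Theorem 1, the simulation has expected regret at most $R+p(H+CX)$. Therefore $cX\le R(1+CX/D)$, which gives $R\ge c\min\{D,X\}$. The larger of the two lower bounds is at least half their sum. ∎
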